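\documentclass[aps,amsmath,amssymb,onecolumn,a4paper]{revtex4-2}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,stmaryrd}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\D}{\mathcal{D}}
\newcommand{\NL}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hn}[1]{\llbracket #1\rrbracket}

\begin{document}

\title{All-time error bounds for the normal form of grid-forming actors in large power grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Heterogeneous power grids can be studied by replacing each grid-forming component with the normal form of Kogler, Plietzsch, Schultz and Hellmann. This form matches the vector field of one node up to a quadratic remainder. How the remainder accumulates in a large network was left open.

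We bound the error of the trajectories of the whole network, for all times. We assume static lines, a linearly stable operating state, and an initial perturbation of Euclidean size $\eps$. The constants depend on the grid only through bounds on its local data and a linear stability margin. Let $R$ be the largest effective resistance of the graph. For $\eps\lesssim R^{-1/2}$, the expansion of degree $k$ has error $O(\sqrt R\,\eps^{k+1})$. In grids with voltage droop, a uniform ratio of resistance to inductance, and an energy that is uniformly convex at the operating state, the factor $\sqrt R$ is caused by one number per node. This number $\lambda$ is the curvature of the steady-state active power as a function of the squared voltage. If every $\lambda$ vanishes, the normal form has error $O(\eps^2)$ in a neighborhood independent of size and topology. Otherwise, one additional term restores this error for $\eps\lesssim(1+\max|\lambda|\sqrt R)^{-1}$. Rings of passive nodes show that neither the factor $\sqrt R$ for the uncorrected normal form nor the restriction on $\eps$ can be improved in general.
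\end{abstract}

\maketitle

\section*{Introduction}

As inverters take over from synchronous generators, the synchronous state of the grid comes to depend on a great many devices with different, and often undisclosed, controls. Kogler, Plietzsch, Schultz and Hellmann~\cite{kogler} showed that phase symmetry gives all these devices a common description. The complex frequency $\dot u/u$ of the voltage and the internal dynamics depend only on invariants of the symmetry. Expanding to first order in these invariants yields their normal form, which keeps the power flow exact and is accurate up to a quadratic remainder at each node. They tested it on a network numerically, and named the limits of the approximation in whole networks as a question for further work.

The normal form has since been recast as an adaptive network~\cite{couplings} and identified from measurements~\cite{ident,phase}. It also underlies technology-neutral stability criteria. Niehues et al.~\cite{niehues} gave decentralized sufficient conditions for nodes with voltage droop, and Ba\v{c}i\'c et al.~\cite{bacic} gave a necessary and sufficient condition for passive nodes of this kind on lossless lines. These results concern the linearized grid, as do recent accuracy guarantees for modular model reduction~\cite{zhang}. They do not compare the nonlinear trajectories of a grid with those of its normal form.

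For one fixed stable grid, such a comparison follows from standard perturbation theory~\cite{khalil}. The difficulty is the size of the grid. The usual argument integrates the remainder over the slowest relaxation time, which is of order $N^2$ on a ring of $N$ nodes. The error constant grows by this factor, and the admissible perturbation shrinks by it. The resulting guarantee is therefore weakest for the large systems that motivate the normal form.

This paper gives bounds with an explicit, and in general optimal, dependence on size. For a grid with static lines and a given linear stability margin, we replace the relaxation time by the square root of the largest effective resistance. On a ring this is a factor $\sqrt N$. We then consider grids with voltage droop, uniform lines and a convex energy, which is the setting of~\cite{niehues,bacic}. There, exactly one nonlinear coefficient of each node is amplified by the size of the network. It vanishes for the standard droop inverter and the third-order machine on lossless lines, and then the bounds do not depend on size at all. When it does not vanish, it can be added to the input of the normal form. Finally, we construct rings on which arbitrarily small perturbations produce errors of order one. To our knowledge, no estimates for the normal form that track the size of the network were previously available.

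\section*{Results}

\subsection{Modeling power grids}

We use the model class of~\cite{kogler}. Since we compare grids of different sizes, the assumptions have to be quantitative. We express all of them through one constant $\gamma\ge1$ and the degree $k\ge1$ of the expansion.

\paragraph*{Notational aside:} We write $|\cdot|$ for Euclidean norms and the associated operator norms, $|\cdot|_1$ for the $\ell^1$ norm, and $\partial$ for derivatives. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\gamma$ and $k$. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$.

\subsubsection{Node model}

Node $n$ has complex voltage $u_n$, current $j_n$, amplitude $\rho_n=|u_n|$, and power $p_n+iq_n=u_nj_n^*$. It may have real, phase-invariant internal variables $\xi_n$. Fix an operating state $u_{s,n}(t)\sim\exp(i\Omega_st)$ of the whole grid. Let $y_{0,n}$ be the value there of the invariants $y_n=(\xi_n,\rho_n^2,p_n,q_n)$, and let $\delta$ denote deviations from it. Put
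\begin{equation*}
\sigma_n+i\phi_n=\ln(u_n/u_{s,n}),\qquad \theta_n=(\phi_n,\sigma_n),\qquad z_n=(\phi_n,\sigma_n,\delta\xi_n).
\end{equation*}
The symmetry reduction of~\cite{kogler} writes a balanced, decentralized, smooth and phase-symmetric node as
\begin{equation}\label{eq:node}
\dot z_n=g_n(y_n),\qquad g_n(y_{0,n})=0 .
\end{equation}
We take~\eqref{eq:node} as our starting point and count local loads as part of $g_n$. The normal form is
\begin{equation}\label{eq:nf}
\dot z_n=\partial g_n(y_{0,n})\,\big(\delta\xi_n,\ \delta\rho_n^2,\ \delta p_n,\ \delta q_n\big).
\end{equation}
The expansion of degree $k$ replaces $g_n$ by its Taylor polynomial of that degree.

\subsubsection{Networked model}

The nodes form a connected graph with $N\ge2$ vertices. The lines are static, $j=Yu$, and $Y_{nm}=0$ unless $n$ and $m$ are equal or adjacent.

\begin{assumption}[Local bounds]\label{as:local}
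The degrees, the numbers of internal variables, and the quantities $|Y_{nm}|$, $\rho_{0,n}$ and $1/\rho_{0,n}$ are at most $\gamma$. On the ball $|\delta y_n|\le1/\gamma$, the derivatives of $g_n$ up to order $k+2$ are continuous and bounded by $\gamma$.
\end{assumption}

Let $\nabla\phi$ be the vector of phase differences along the edges. We measure the distance from the operating state by the norm of
\begin{equation*}
v=\D z:=(\nabla\phi,\sigma,\delta\xi).
\end{equation*}
The kernel of $\D$ is spanned by the global phase shift $\one$. Near the operating state, the vectors of nodal powers and line flows are Lipschitz functions of $v$ with constant $C$, so our bounds on $v$ also apply to them. The size of the grid enters through the largest effective resistance of the graph with unit resistors,
\begin{equation*}
R=\max_{n,m}\ \sup_{\nabla\psi\ne0}\frac{(\psi_n-\psi_m)^2}{|\nabla\psi|^2}\ \ge\ \frac1\gamma .
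\end{equation*}
It is at most the diameter of the graph and equals $N/4$ on a ring of even length. It is $O(\log N)$ on square boxes and bounded on cubic boxes~\cite{chandra}.

Let $\dot z=Jz$ be the linearized grid. We call it linearly stable if $0$ is a simple eigenvalue of $J$ and all other eigenvalues have negative real part. To quantify this, we attach to each time scale $h>0$ a norm and its dual,
\begin{equation}\label{eq:norms}
[z]_h^2=|\D z|^2+|z|^2/h,\qquad \|f\|_h=\sup_{z\neq0}|\langle f,z\rangle|/[z]_h .
\end{equation}

\begin{assumption}[Stability margin]\label{as:margin}
There is an invertible real matrix $M$ such that $|M|$, $|M^{-1}|$ and the $\ell^1$ operator norm of $M$ are at most $\gamma$, and such that $K=-MJ$ satisfies
\begin{equation}\label{eq:margin}
|\langle Kz,z'\rangle|\le\gamma|\D z||\D z'|,\qquad [z]_{1/|s|}\le\gamma\|(sM+K)z\|_{1/|s|}
\end{equation}
for all complex $z,z'$ and all $s$ with $\Re s>0$.
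\end{assumption}

This condition involves only the coefficients of the normal form and the network. By Proposition~\ref{prop:margin} below, every linearly stable grid satisfies it for some $\gamma$.

\subsubsection{Droop grids}

Our strongest bounds use the structure studied in~\cite{niehues,bacic}.

\begin{assumption}[Uniform lines]\label{as:lines}
We have $Y=\exp(-i\kappa)\mathcal L$, where $\kappa$ is real and $\mathcal L$ is a graph Laplacian with weights $b_{nm}>0$.
\end{assumption}

Under this assumption, $p_n+iq_n$ denotes the rotated power $i\exp(-i\kappa)u_nj_n^*$. This is a linear change of the invariants, and it is the identity for lossless lines. Then $(p,q)$ is the gradient of $\frac12u^\dagger\mathcal Lu$ with respect to $(\phi,\sigma)$.

\begin{assumption}[Voltage droop]\label{as:droop}
There are numbers $\alpha_n$, vectors $\xi_n'$ and invertible matrices $\Gamma_n$, with $|\alpha_n|,|\xi_n'|,|\Gamma_n^{-1}|\le\gamma$, such that
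\begin{equation*}
g_n=\Gamma_nw_n+O(|\delta y_n|^2),\qquad w_n=(\delta p_n,\ \delta q_n+\alpha_n\sigma_n,\ x_n),\qquad x_n=\delta\xi_n-\xi_n'\sigma_n .
\end{equation*}
\end{assumption}

The droop relation is required only to first order. When it holds, we use $x_n$ in place of $\delta\xi_n$ in $z$ and $v$. This changes $|v|$ by a bounded factor, and it multiplies $g_n$ and $\Gamma_n$ by a bounded matrix with bounded inverse. Let $\Xi$ be the Hessian at $\theta=0$ of the energy
\begin{equation*}
W(\theta)=\tfrac12u^\dagger\mathcal Lu+\tfrac12\sum_n\alpha_n\sigma_n^2 .
\end{equation*}

\begin{assumption}[Convexity]\label{as:convex}
For all $\theta$ we have $\langle\Xi\theta,\theta\rangle\ge(|\nabla\phi|^2+|\sigma|^2)/\gamma$.
\end{assumption}

This is the stability criterion of~\cite{bacic} with a margin. Appendix~\ref{app:margin} recalls a sufficient condition from~\cite{niehues} that can be checked node by node.

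We call a grid a \emph{droop grid} if it satisfies Assumptions~\ref{as:local}--\ref{as:convex} with $M=-\mathrm{diag}(\Gamma_n^{-1})$. In that case $Kz=(\Xi\theta,x)$. We call a node \emph{passive} if there is a symmetric matrix $0\le\Pi_n\le\gamma$ such that, for all $w=(w^\theta,x)$ and $(\zeta^\theta,\zeta^x)=\Gamma_nw$,
\begin{equation}\label{eq:passive}
w^\theta\cdot\zeta^\theta+x\cdot\Pi_n\zeta^x\le-\big(|x|^2+|\zeta^\theta|^2\big)/\gamma .
\end{equation}

\begin{proposition}\label{prop:margin}
(i) Every linearly stable grid satisfies Assumption~\ref{as:margin} for some finite $\gamma$. Under Assumptions~\ref{as:lines} and~\ref{as:droop} one may take $M=-\mathrm{diag}(\Gamma_n^{-1})$.

(ii) Suppose that Assumptions~\ref{as:local} and~\ref{as:lines}--\ref{as:convex} hold and that all nodes are passive. Then Assumption~\ref{as:margin} holds for this $M$, with a constant that depends only on $\gamma$.
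\end{proposition}

The proof is in Appendix~\ref{app:margin}. In case (ii) the margin does not deteriorate as the grid grows, although the spectral gap of $J$ may tend to zero.

\subsection{Accuracy of the normal form}

\subsubsection{The missing coefficient}

Consider the steady states of a droop node at the operating frequency, that is, the zeros of $g_n$. By the implicit function theorem they form a curve through $y_{0,n}$, parametrized by $\rho^2$. Assumption~\ref{as:droop} makes the active power constant to first order along this curve, so that
\begin{equation}\label{eq:lambda}
\delta p_n=\lambda_n(\delta\rho_n^2)^2+O(|\delta\rho_n^2|^3).
\end{equation}
We call $\lambda_n$ the \emph{curvature} of the node. It can be measured in steady state by varying the terminal voltage at fixed frequency.

The normal form~\eqref{eq:nf} always has curvature zero. The \emph{corrected normal form}
\begin{equation}\label{eq:cnf}
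\dot z_n=\partial g_n(y_{0,n})\,\big(\delta\xi_n,\ \delta\rho_n^2,\ \delta p_n-\lambda_n(\delta\rho_n^2)^2,\ \delta q_n\big)
\end{equation}
has curvature $\lambda_n$. It uses the same linear input-output system as~\eqref{eq:nf}, with one input modified.

\subsubsection{Error bounds}

We compare two grids with the same network and operating state, with node functions $g_n$ and $\tilde g_n$. A tilde marks the quantities of the second grid.

\begin{theorem}\label{thm:main}
Let both grids satisfy Assumptions~\ref{as:local} and~\ref{as:margin}, and let $g_n$ and $\tilde g_n$ have the same Taylor polynomial of degree $k$ at $y_{0,n}$ for every $n$. Define $\beta$ and $d$ in either of the following ways.
\begin{enumerate}
\item[(a)] For arbitrary grids, $\beta=1+\sqrt R$ and $d(\eps)=\sqrt R\,\eps^{k+1}$.
\item[(b)] For droop grids, $\beta=1+\Lambda\sqrt R$ and $d(\eps)=\eps^{k+1}+\Lambda'\sqrt R\,\eps^2$, where
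\begin{equation*}
\Lambda=\max_n\max(|\lambda_n|,|\tilde\lambda_n|),\qquad \Lambda'=\max_n|\lambda_n-\tilde\lambda_n| .
\end{equation*}
\end{enumerate}
There are $c,C>0$, depending only on $\gamma$ and $k$, with the following property. If both grids start in the same state and $|v(0)|\le\eps\le c/\beta$, then both solutions exist for all $t\ge0$, and
\begin{align}
|v(t)|+|\tilde v(t)|&\le C\eps\,\exp(-ct/NR),\label{eq:stab}\\
|v(t)-\tilde v(t)|+\sqrt{1+t}\;|\dot z(t)-\dot{\tilde z}(t)|&\le C\,d(\eps)\exp(-ct/NR).\label{eq:err}
\end{align}
\end{theorem}

The proof occupies Appendices~\ref{app:linear}--\ref{app:nonlinear}. The models~\eqref{eq:nf} and~\eqref{eq:cnf} and the Taylor expansions satisfy Assumption~\ref{as:local} once $\gamma$ is enlarged by an amount depending only on $\gamma$ and $k$. For droop grids we therefore obtain the following table.

\begin{center}
\begin{tabular}{l|c|c}
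Approximation & Error & Range of $\eps$\\
\hline
Normal form, all $\lambda_n=0$ & $C\eps^2$ & $\eps\le c$\\
Normal form, general $\lambda_n$ & $C(1+\Lambda\sqrt R)\,\eps^2$ & $\eps\le c/(1+\Lambda\sqrt R)$\\
Corrected normal form & $C\eps^2$ & $\eps\le c/(1+\Lambda\sqrt R)$\\
Expansion of degree $k\ge2$ & $C\eps^{k+1}$ & $\eps\le c/(1+\Lambda\sqrt R)$
\end{tabular}
\end{center}

\subsubsection{Interpretation}

The first row carries the quadratic accuracy of~\cite{kogler} from the vector field of one node to the entire trajectory of a grid of any size. The vector $\dot z$ contains the nodal frequencies. By~\eqref{eq:err}, their error decays at least like $t^{-1/2}$, however slow the exponential relaxation is.

The curvature is special because the lines conserve the rotated active power. An error in that power has to be carried through the network until the frequency response absorbs it, and the resistance $R$ measures the cost of this transport. Errors in the reactive and internal equations meet a restoring force at each node. Errors proportional to $\dot z$ become small when the motion becomes slow. What remains is the steady-state dependence~\eqref{eq:lambda} of active power on voltage. The main step of the proof shows that its cubic and higher terms are harmless on every graph.

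\subsection{Relation to other models}

\subsubsection{Examples}

In these examples the lines are lossless, and positive parameters range over a fixed compact subset of $(0,\infty)$.

\begin{example}[Droop inverters and third-order machines]
The inverter of~\cite{schiffer} and the machine of~\cite{schmietendorf}, in the form used in~\cite{kogler}, both linearize to
\begin{equation*}
\dot\phi=x,\qquad \dot x=-a_1x-a_2\,\delta p,\qquad \dot\sigma=-a_3(\delta q+\alpha\sigma),
\end{equation*}
with $a_1,a_2,a_3>0$. For $\Pi=1/a_2$, the left side of~\eqref{eq:passive} is $-a_1x^2/a_2-\dot\sigma^2/a_3$, so these nodes are passive. In both nonlinear models, the steady-state frequency determines $p$ regardless of the voltage. Hence $\lambda=0$, and the first row of the table applies to any mixture of these nodes that satisfies Assumptions~\ref{as:local} and~\ref{as:convex}.
\end{example}

\begin{example}[A node with curvature]
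Attach to a droop inverter a resistive load that draws $a\rho^2$ and a constant-current source that supplies $2a\rho_0\rho$. Together they inject $a\rho_0^2-a(\rho-\rho_0)^2$. The coefficients of the normal form are unchanged, but now $\lambda=-a/(4\rho_0^2)$.
\end{example}

\begin{example}[Virtual oscillator control]
For dispatchable virtual oscillator control~\cite{dvoc} tuned to lossless lines, the steady states at the operating frequency satisfy $p=p_0\rho^2/\rho_0^2$. Assumption~\ref{as:droop} fails when $p_0\neq0$. Linearly stable grids with such nodes are covered by Theorem~\ref{thm:main}(a).
\end{example}

\subsubsection{Connection to the Burgers equation}

Long waves in a chain of oscillators formally obey an equation of the type $\phi_t=\phi_{xx}+\lambda\phi_x^2$~\cite{kuramoto,kpz}. In one dimension the quadratic term affects the large-scale behavior, while terms of sufficiently high order do not. Such classifications are rigorous for diffusion equations and wave trains on the line~\cite{bkl,sandstede,derijk}, and they suggested the role of $\lambda$ here. Those proofs use the translation invariance or periodicity of the medium. A heterogeneous grid has neither, and our proofs do not use this formal equation.

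\subsection{Limits of the approximation}

Both the size factor and the range of $\eps$ are attained on rings. Let $N$ be a multiple of $6$, and let all nodes have the same $\rho_0$ and the same $\alpha>0$. By the \emph{loaded ring} we mean the cycle with lossless lines of weight $b=\alpha/(8\rho_0^2)$, operated with a phase advance of $\pi/3$ along each line. Constant-power loads match $p_0$ and $q_0$ to this power flow. The loaded ring satisfies Assumptions~\ref{as:lines} and~\ref{as:convex} uniformly in $N$.

\begin{theorem}\label{thm:sharp}
(a) Let $g$ and $\tilde g$ be two passive $C^3$ node models that satisfy Assumption~\ref{as:droop} with $\alpha>0$. Suppose they have the same normal form but $\lambda\ne\tilde\lambda$. Build one loaded ring from copies of $g$ and one from copies of $\tilde g$. There are $c,N_0>0$, depending only on the two models, such that for $N\ge N_0$ and $0<\eps\le c/\sqrt N$ some common initial state with $|v(0)|=\eps$ gives
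\begin{equation*}
\sup_t|v(t)-\tilde v(t)|\ge c\sqrt N\,\eps^2 .
\end{equation*}

(b) On the loaded ring with $\rho_0=1$ and $\alpha=8$, consider the passive nodes
\begin{equation}\label{eq:bad}
\dot\phi_n=-\delta p_n+\mathrm{sign}\big(\cos(2\pi n/N)\big)\,\sigma_n^2,\qquad \dot\sigma_n=-\delta q_n-8\sigma_n .
\end{equation}
There is an absolute constant $c>0$ such that, for all $0<\eps\le1$, some initial state with $|v(0)|=\eps$ gives
\begin{equation*}
\sup_t|v(t)|\ge\min\big\{1,\ c\,\eps\,(\eps\sqrt N)^{1/3}\big\}.
\end{equation*}
\end{theorem}

The proof is in Appendix~\ref{app:ring}. Together with Theorem~\ref{thm:main}, part (a) gives a dichotomy for every passive droop node with $\alpha>0$. Its normal form has a size-independent quadratic error on loaded rings if and only if $\lambda=0$. Part (a) also shows that no other value of the coefficient in~\eqref{eq:cnf} would work.

Part (b) shows that~\eqref{eq:stab} can fail as soon as $\eps\sqrt R$ is large. For $\eps=N^{-1/8}$, the grid~\eqref{eq:bad} moves a distance of order one from its operating state. Its normal form has zero curvature, so Theorem~\ref{thm:main}, applied to the normal form alone, keeps it within $CN^{-1/8}$. An arbitrarily small perturbation of a large enough grid can thus produce an error of order one.

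\section*{Discussion}

We have bounded the error of the normal form along entire network trajectories, at every order of the expansion. At a fixed stability margin and fixed local bounds, the size of the grid costs at most a factor $\sqrt R$. In droop grids this factor multiplies only the curvature. This suggests adding a steady-state voltage sweep to the identification of normal forms from data~\cite{ident}. The sweep determines the one nonlinear coefficient that a large droop grid can amplify.

The results have several limits. The lines are static, every node is a voltage source of the form~\eqref{eq:node}, and the expansion point is a true operating state of the network. Perturbations are measured in the Euclidean norm over the whole grid, so a disturbance of fixed size at every node is not small. Outside the passive droop class, we prove that the stability margin is finite for each linearly stable grid, but not that it stays bounded as the grid grows. Finally, the lower bounds are for rings and for $k=1$. On particular families of graphs, the true size factor may be smaller than $\sqrt R$.

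\section*{Materials and Methods}

The results are analytical and rest on three steps. First, the stability margin gives a linear estimate in time-weighted H\"older norms. This adapts the maximal regularity argument for analytic semigroups~\cite{lunardi} to the norms~\eqref{eq:norms}. Second, a localization inequality controls the cubic terms on an arbitrary graph. It is proved with a cutoff and a bounded function of the phase, in the manner of Caccioppoli estimates. Third, the lower bounds come from testing the equations with single Fourier modes. The argument for Theorem~\ref{thm:sharp}(b) is a variant of Kaplan's eigenfunction method~\cite{kaplan}. All three steps are carried out in full in the appendices.

\begin{thebibliography}{99}
\bibitem{kogler} R. Kogler, A. Plietzsch, P. Schultz, and F. Hellmann, Normal form for grid-forming power grid actors, PRX Energy \textbf{1}, 013008 (2022), arXiv:2106.00644.
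\bibitem{couplings} A. B\"uttner and F. Hellmann, Complex couplings: a universal, adaptive, and bilinear formulation of power grid dynamics, PRX Energy \textbf{3}, 013005 (2024).
\bibitem{ident} A. B\"uttner, H. W\"urfel, S. Liemann, J. Schiffer, and F. Hellmann, Complex-phase, data-driven identification of grid-forming inverter dynamics, arXiv:2409.17132.
\bibitem{phase} J. Niehues, A. B\"uttner, A. Riegler, and F. Hellmann, Complex phase analysis of power grid dynamics, arXiv:2506.22054.
\bibitem{niehues} J. Niehues, R. Delabays, A. B\"uttner, and F. Hellmann, Small-signal stability of power systems with voltage droop, arXiv:2411.10832.
\bibitem{bacic} I. Ba\v{c}i\'c, J. Niehues, P. C. B\"ottcher, C. Dieball, L. Rydin Gorj\~ao, A. Benigni, F. Hellmann, and D. Witthaut, A graph-theoretic view on the small-signal stability of inverter-based power grids, arXiv:2607.08260.
\bibitem{zhang} H. Zhang et al., Modular model order reduction for inverter-based power systems with stability and accuracy guarantees, arXiv:2610.02477.
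\bibitem{khalil} H. K. Khalil, \emph{Nonlinear Systems}, 3rd ed. (Prentice Hall, 2002), Chap. 9.
\bibitem{chandra} A. K. Chandra, P. Raghavan, W. L. Ruzzo, R. Smolensky, and P. Tiwari, Comput. Complexity \textbf{6}, 312 (1996).
\bibitem{schiffer} J. Schiffer, R. Ortega, A. Astolfi, J. Raisch, and T. Sezi, Automatica \textbf{50}, 2457 (2014).
\bibitem{schmietendorf} K. Schmietendorf, J. Peinke, R. Friedrich, and O. Kamps, Eur. Phys. J. Spec. Top. \textbf{223}, 2577 (2014).
\bibitem{dvoc} D. Gro{\ss}, M. Colombino, J.-S. Brouillon, and F. D\"orfler, IEEE Trans. Control Netw. Syst. \textbf{6}, 1148 (2019).
\bibitem{kuramoto} Y. Kuramoto, \emph{Chemical Oscillations, Waves, and Turbulence} (Springer, 1984).
\bibitem{kpz} M. Kardar, G. Parisi, and Y.-C. Zhang, Phys. Rev. Lett. \textbf{56}, 889 (1986).
\bibitem{bkl} J. Bricmont, A. Kupiainen, and G. Lin, Commun. Pure Appl. Math. \textbf{47}, 893 (1994).
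\bibitem{sandstede} B. Sandstede, A. Scheel, G. Schneider, and H. Uecker, Diffusive mixing of periodic wave trains in reaction-diffusion systems, arXiv:1106.4342.
\bibitem{derijk} B. de Rijk, Nonlinear stability and asymptotic behavior of periodic wave trains in reaction-diffusion systems against $C_{\mathrm{ub}}$-perturbations, arXiv:2205.04272.
\bibitem{lunardi} A. Lunardi, \emph{Analytic Semigroups and Optimal Regularity in Parabolic Problems} (Birkh\"auser, 1995).
\bibitem{kaplan} S. Kaplan, Commun. Pure Appl. Math. \textbf{16}, 305 (1963).
\end{thebibliography}

\appendix

\section{The stability margin}\label{app:margin}

We use two properties of the norms~\eqref{eq:norms} at $h=1/|s|$. If $|s|\lesssim1$, then $[z]\lesssim|z|$ and hence $|f|\lesssim\|f\|$. If $|s|\ge1$, then $[z]\asymp|s|^{1/2}|z|$ and $\|f\|\asymp|s|^{-1/2}|f|$. Since $sM+K=M(s-J)$, the second inequality of~\eqref{eq:margin} follows from the Neumann series when $|s|\ge\max(1,2|J|)$. It remains to treat bounded $s$.

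\begin{proof}[Proof of Proposition~\ref{prop:margin}]
(i) Here constants may depend on the grid. Choose any invertible $M$ for which $M^T\one$ is a left null vector of $J$. Then $K\one=K^T\one=0$, which gives the first inequality of~\eqref{eq:margin}. Since the eigenvalue $0$ is simple, $\one^TM\one\neq0$ and
\begin{equation*}
(sM+K)^{-1}=\frac{\one\one^T}{s\,\one^TM\one}+O(1)
\end{equation*}
on bounded parts of the right half-plane. Because $[\one]_{1/|s|}^2=N|s|$, both terms are uniformly bounded from $\|\cdot\|_{1/|s|}$ to $[\cdot]_{1/|s|}$. Under Assumptions~\ref{as:lines} and~\ref{as:droop}, the choice $M=-\mathrm{diag}(\Gamma_n^{-1})$ makes $K$ symmetric. Then $\one^TMJ=-\one^TK=0$, so this $M$ is admissible.

(ii) We have $|J|\lesssim1$, and the bounds on $M$ hold because it is block diagonal. The first inequality of~\eqref{eq:margin} follows from the edge decomposition~\eqref{eq:edges} below. Let $f=(sM+K)z$ with $|s|\lesssim1$. Apply~\eqref{eq:passive} to the real and imaginary parts of $w=Kz-f$, for which $\zeta=sz$, and sum over the nodes. The number $\langle Kz,(\theta,\Pi x)\rangle$ is real and nonnegative, and $\Re s>0$. Hence
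\begin{equation*}
|x-f^x|^2+|s|^2|\theta|^2\lesssim|s|\,|\langle f,(\theta,\Pi x)\rangle|\lesssim|s|\,\|f\|\,[z].
\end{equation*}
It follows that $|s||z|^2\lesssim\|f\|[z]+\|f\|^2$. Assumption~\ref{as:convex} gives $|\D z|^2\lesssim\langle Kz,z\rangle\lesssim\|f\|[z]+|s||z|^2$. Thus $[z]^2\lesssim\|f\|[z]+\|f\|^2$, and so $[z]\lesssim\|f\|$.
\end{proof}

For an edge $e$ from $m$ to $n$, put $\theta_e=(\phi_n-\phi_m,\sigma_n,\sigma_m)$. Distributing the terms $\alpha_n\sigma_n^2$ among the incident edges, we can write
\begin{equation}\label{eq:edges}
W(\theta)=\sum_eW_e(\theta_e),\qquad \langle\Xi\theta,\theta'\rangle=\sum_e\theta_e'\cdot\Xi_e\theta_e,\qquad \sum_e|\theta_e|^2\asymp|\nabla\phi|^2+|\sigma|^2 .
\end{equation}
Here $\Xi_e=\partial^2W_e(0)$, and the derivatives of $W_e$ up to order three are bounded by $C$ on the unit ball.

We also recall the local convexity criterion of~\cite{niehues}. Let $\varphi$ be the operating angle difference of an edge, with $\cos\varphi>0$, and write $\rho_n$ for the operating amplitudes. The Hessian form of $\frac12b|u_n-u_m|^2$ is
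\begin{equation*}
b\rho_n\rho_m\cos\varphi\,\big(\phi_n-\phi_m+(\sigma_n+\sigma_m)\tan\varphi\big)^2-\frac{b\rho_n\rho_m}{\cos\varphi}(\sigma_n+\sigma_m)^2+2b(\rho_n^2\sigma_n^2+\rho_m^2\sigma_m^2).
\end{equation*}
Use $(\sigma_n+\sigma_m)^2\le2\sigma_n^2+2\sigma_m^2$. Then Assumption~\ref{as:convex} holds, with a constant independent of $N$, if the quantities
\begin{equation*}
b_{nm}\cos\varphi_{nm}\qquad\text{and}\qquad\alpha_n-2\sum_mb_{nm}\rho_n\Big(\frac{\rho_m}{\cos\varphi_{nm}}-\rho_n\Big)
\end{equation*}
are bounded below by a positive constant on all edges and nodes. On the loaded ring they equal $b/2$ and $\alpha/2$.

\section{Linear estimates}\label{app:linear}

In the remaining appendices, time starts at $t=1$. We describe a trajectory by the pair $Z=(v,\dot z)$. For pairs $Z=(v,\zeta)$ we set
\begin{equation*}
\|Z\|_h=|v|+\sqrt h\,|\zeta|,
\end{equation*}
while forcing terms $f$ carry the dual norm in~\eqref{eq:norms}. Note that $\|f\|_h\le\sqrt h\,|f|$. Both families of norms satisfy
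\begin{equation}\label{eq:mono}
\|F\|_h\le\|F\|_{h'}\le\sqrt{h'/h}\;\|F\|_h\qquad(h\le h').
\end{equation}
For a function $F$ of either kind on an interval $[1,T']$, define
\begin{equation*}
\hn F=\sup_t\|F(t)\|_t+\sup_{s\le t}\,(s/h)^{3/4}\,\|F(t)-F(s)\|_h,\qquad h=1+t-s .
\end{equation*}
By~\eqref{eq:mono}, the pairs with $s<t/2$ contribute at most a constant times the first term. To bound $\hn F$ it therefore suffices to consider increments with $t/2\le s\le t$. For these, $h\le t\le2s$.

\begin{lemma}\label{lem:step}
Let $z$ solve $M\dot z+Kz=f$ with constant $f$ and $z(0)=0$, and put $S(r)f=(\D z(r),\dot z(r))$. For $l=0,1,2$ and $a,h\ge1$,
\begin{equation*}
\|S^{(l)}(a-1)f\|_h\lesssim a^{-l}\big(1+\sqrt{h/a}\big)\|f\|_a .
\end{equation*}
\end{lemma}

\begin{proof}
For $a\le2$ this follows from $|J|\lesssim1$ and $|f|\lesssim\|f\|_1$. Let $r=a-1\ge1$. If $\Re s_0>0$ and $|s-s_0|\le c|s_0|$, then $\|(s-s_0)Mz\|_{1/|s_0|}\le c\gamma[z]_{1/|s_0|}$. For small $c$, the second inequality of~\eqref{eq:margin} therefore extends, with a larger constant, to a sector $|\arg s|\le\pi/2+c'$, $s\neq0$. Hence
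\begin{equation*}
z(r)=\frac1{2\pi i}\int\exp(sr)\,(sM+K)^{-1}f\,\frac{ds}s .
\end{equation*}
The contour consists of the boundary rays of the sector for $|s|\ge1/r$, joined by the arc $|s|=1/r$ inside the sector. On it, $[(sM+K)^{-1}f]_{1/|s|}\lesssim\|f\|_r$ by~\eqref{eq:mono}. Differentiating under the integral gives $|\D z^{(l)}(r)|\lesssim r^{-l}\|f\|_r$ and $|z^{(l+1)}(r)|\lesssim r^{-l-1/2}\|f\|_r$.
\end{proof}

\begin{lemma}\label{lem:linear}
If $M\dot z+Kz=f$ on $[1,T']$ with continuous $f$, then $\hn Z\lesssim|v(1)|+\hn f$. The constant does not depend on $T'$.
\end{lemma}

\begin{proof}
The function $z-z(1)$ has forcing $f-Kz(1)$, and $\|Kz(1)\|_h\le\gamma|v(1)|$ for all $h$. We may thus assume $z(1)=0$ and $\hn f=1$. Variation of constants gives
\begin{equation*}
Z(t)=S(t-1)f(t)+\int_1^tS'(t-r)\big(f(r)-f(t)\big)\,dr .
\end{equation*}
By Lemma~\ref{lem:step},
\begin{equation*}
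\|Z(t)\|_t\lesssim1+\sqrt t\int_1^t(1+t-r)^{-3/4}r^{-3/4}\,dr\lesssim1 .
\end{equation*}
Now let $t/2\le s\le t$ and $h=1+t-s$. The same formula yields
\begin{align*}
Z(t)-Z(s)={}&\big(S(t-1)-S(s-1)\big)f(s)+S(t-s)\big(f(t)-f(s)\big)+\int_s^tS'(t-r)\big(f(r)-f(t)\big)\,dr\\
&+\int_1^s\big(S'(t-r)-S'(s-r)\big)\big(f(r)-f(s)\big)\,dr .
\end{align*}
We estimate the four terms in $\|\cdot\|_h$ by Lemma~\ref{lem:step}. The first is $O(h/s)$ and the second is $O((h/s)^{3/4})$. The third is at most $C\sqrt h\,s^{-3/4}\int_1^ha^{-3/4}\,da\lesssim(h/s)^{3/4}$.

In the fourth term put $a=1+s-r$. Using $l=2$ and~\eqref{eq:mono}, we bound the integrand by
\begin{equation*}
C\Big(\frac ar\Big)^{3/4}\int_a^{a+h}b^{-2}\Big(1+\sqrt{\frac hb}\Big)\sqrt{\frac ba}\;db\ \lesssim\ r^{-3/4}\min\big(\sqrt h\,a^{-3/4},\ h\,a^{-5/4}\big).
\end{equation*}
The range $r\ge s/2$ contributes $O((h/s)^{3/4})$. In the range $r\le s/2$ we have $a\ge s/2$, and the contribution is $O(h/s)$. Since $h\le2s$, the lemma follows.
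\end{proof}

The definition of $R$ gives $|\psi_n-\bar\psi|\le\sqrt R\,|\nabla\psi|$, where $\bar\psi$ is the mean of $\psi$. Together with $|\bar\psi|\le|\psi|/\sqrt N$ and $R\ge1/\gamma$, this implies
\begin{equation}\label{eq:poincare}
\max_n|z_n|\lesssim\sqrt{R+h/N}\;[z]_h,\qquad |\langle f,z\rangle|\lesssim\sqrt{NR}\,|f|\,|\D z|\quad\text{if }\langle f,\one\rangle=0 .
\end{equation}
We have $\langle Kz,\one\rangle=0$ by~\eqref{eq:margin}. Letting $s\downarrow0$ in~\eqref{eq:margin} therefore gives $|\D z|\lesssim\sqrt{NR}\,|Kz|$. For a solution with $f=0$ we have $|Kz|\lesssim|\dot z|$, so Lemma~\ref{lem:linear} gives $|v(t)|\lesssim\sqrt{NR/t}\,|v(1)|$. We fix
\begin{equation*}
T=1+C_1NR
\end{equation*}
with $C_1\ge1$ so large that every solution with $f=0$ satisfies
\begin{equation}\label{eq:quarter}
|v(T)|\le|v(1)|/4 .
\end{equation}
For $h\le T$, the first inequality of~\eqref{eq:poincare} and its dual become
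\begin{equation}\label{eq:sup}
\max_n|z_n|\lesssim\sqrt R\,[z]_h,\qquad\|f\|_h\lesssim\sqrt R\,|f|_1 .
\end{equation}

\section{A localization inequality}\label{app:local}

By~\eqref{eq:sup}, a test function of unit norm can be as large as $\sqrt R$ at some nodes. The next lemma shows that a nearly stationary state has correspondingly small voltage deviations at those nodes.

\begin{lemma}\label{lem:local}
In a droop grid there is $c_0>0$, depending only on $\gamma$, with the following property. Suppose that $\theta$ and numbers $\chi_n\ge0$ satisfy
\begin{equation}\label{eq:almost}
|\langle\Xi\theta,\theta'\rangle|\le c_0\sum_e|\theta_e||\theta'_e|+\sum_n\chi_n|\theta_n'|\qquad\text{for all }\theta' .
\end{equation}
Put $\Theta^2=\sum_e|\theta_e|^2$. Then every $\psi\in\mathbb R^N$ satisfies
\begin{equation*}
\max_n|\sigma_n\psi_n|\lesssim\Theta\,|\nabla\psi|+\sum_n\chi_n|\psi_n| .
\end{equation*}
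\end{lemma}

\begin{proof}
We may assume $\psi\ge0$, since taking absolute values does not increase $|\nabla\psi|$. Choose a node $o$ and an incident edge $e_0$ that maximize $\psi_n|\theta_e|$ over all incident pairs. If the maximum is zero, there is nothing to prove. Otherwise we rescale $\psi$ and $(\theta,\chi)$ and shift $\phi$, so that $\psi_o=1$, $|\theta_{e_0}|=1$ and $\phi_o=0$. Then $\max_n|\sigma_n\psi_n|\le1\le\Theta$, and it suffices to show
\begin{equation}\label{eq:goal}
1\lesssim\Theta|\nabla\psi|+\sum_n\chi_n\psi_n .
\end{equation}

Define the cutoff $\eta=\min(1,\max(0,2\psi-1))$. It satisfies $\eta_o=1$, $\eta\le\psi$ and $|\nabla\eta|\le2|\nabla\psi|$. If $\eta_n>0$, then $\psi_n>1/2$, so by maximality $|\theta_e|\le2$ on all edges at $n$. Let $L\ge1$ be a constant to be chosen. Until then, constants do not depend on $L$. If $|\nabla\eta|\ge L^{-2}$, then $\Theta|\nabla\psi|\ge L^{-2}/2$, which is~\eqref{eq:goal}. Assume from now on that $|\nabla\eta|<L^{-2}$.

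For $l=1,2$ define the test vectors
\begin{equation*}
\theta^{(l)}_n=\eta_n^l\Big(\int_0^{\phi_n}\exp(-l|s|/L)\,ds,\ \ \exp(-l|\phi_n|/L)\,\sigma_n\Big).
\end{equation*}
The integral has modulus at most $L$, so $|\theta_n^{(2)}|\le3L\psi_n$. For an edge $e$, let $n$ be an endpoint with the larger value of $\eta$, taking $n=o$ for $e_0$. Put $\omega_e=\eta_n\exp(-|\phi_n|/L)$. We claim that
\begin{equation}\label{eq:chain}
|\theta_e^{(l)}-\omega_e^l\theta_e|\lesssim\omega_e^l|\theta_e|/L+L\,|(\nabla\eta)_e| .
\end{equation}
If $\eta_n=0$, the left side vanishes. Otherwise $|\theta_e|\le2$. Replacing $\eta$ by $\eta_n$ at the other endpoint changes $\theta^{(l)}_e$ by $O(L|(\nabla\eta)_e|)$. Between the phases of the two endpoints, $\exp(-l|s|/L)$ varies by a factor $1+O(1/L)$. This proves~\eqref{eq:chain}.

Put $Q^2=\sum_e\omega_e^2|\theta_e|^2$ and $I=\sum_e\omega_e^2\,\theta_e\cdot\Xi_e\theta_e$. The edge $e_0$ shows that $Q\ge1$. By~\eqref{eq:chain} and $L|\nabla\eta|\le Q/L$,
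\begin{equation*}
\Big(\sum_e|\theta_e^{(1)}-\omega_e\theta_e|^2\Big)^{1/2}\lesssim Q/L .
\end{equation*}
Assumption~\ref{as:convex}, applied to $\theta^{(1)}$, therefore gives $I\ge(c-C/L)Q^2$. On the other hand, \eqref{eq:chain} with $l=2$ and~\eqref{eq:almost} with $\theta'=\theta^{(2)}$ give, for $c_0\le1$,
\begin{equation*}
I\le(c_0+C/L)\,Q^2+CL\,\Theta|\nabla\eta|+3L\sum_n\chi_n\psi_n .
\end{equation*}
Choose $L$ large and $c_0$ small, depending only on $\gamma$. Then $Q^2\lesssim\Theta|\nabla\psi|+\sum_n\chi_n\psi_n$, and~\eqref{eq:goal} follows from $Q\ge1$.
\end{proof}

\section{Nonlinear estimates and proof of Theorem~\ref{thm:main}}\label{app:nonlinear}

The two grids have the same linearization, so we use the same $M$ and $K$ for both. We write the first grid as
\begin{equation}\label{eq:form}
M\dot z+Kz=\NL(Z),
\end{equation}
and the second likewise with $\tilde\NL$.

In case (a) the grid equation is $\dot z=F(v)$, and we set $\NL=M(F(v)-\partial F(0)v)$.

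In case (b) we solve $\dot z_n=g_n$ for $w_n$. By Assumption~\ref{as:droop} and the implicit function theorem, on a ball of radius $c$ this gives
\begin{equation*}
w_n=\Gamma_n^{-1}\dot z_n+\Psi_n(\sigma_n,\dot z_n).
\end{equation*}
The map $\Psi_n=(\Psi_n^p,\Psi_n^q,\Psi_n^x)$ is bounded in $C^{k+2}$, and it vanishes at the origin together with its first derivatives. Its Taylor polynomial of degree $k$ is determined by that of $g_n$. By~\eqref{eq:lambda},
\begin{equation}\label{eq:Psip}
\Psi_n^p(\sigma,0)=4\rho_{0,n}^4\lambda_n\sigma^2+O(|\sigma|^3).
\end{equation}
Since $w=(\partial W(\theta)-\partial W(0),x)$, equation~\eqref{eq:form} holds with
\begin{equation*}
\NL=\Psi(\sigma,\dot z)+\NL_W,\qquad\NL_W=-\big(\partial W(\theta)-\partial W(0)-\Xi\theta,\ 0\big).
\end{equation*}
We identify $\psi\in\mathbb R^N$ with the vector $(\psi,0,0)$.

\begin{lemma}\label{lem:nonlinear}
Let $T'\le T$ and $\beta a\le c$. A solution of~\eqref{eq:form} on $[1,T']$ with $\hn Z\le a$ satisfies
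\begin{equation}\label{eq:N1}
\hn{\NL(Z)}\lesssim\beta a^2 .
\end{equation}
In case (b) it also satisfies
\begin{equation}\label{eq:N2}
\hn{\NL(Z)-(4\rho_0^4\lambda\sigma^2,0,0)}\lesssim a^2 .
\end{equation}
The same holds for the second grid. If both grids have such solutions, then
\begin{equation}\label{eq:N3}
\hn{\NL(Z)-\tilde\NL(\tilde Z)}\lesssim\beta a\,\hn{Z-\tilde Z}+d(a).
\end{equation}
\end{lemma}

\begin{proof}
Throughout, $t/2\le s\le t$ and $h=1+t-s$, and $\Delta$ denotes the increment from time $s$ to time $t$. Thus $\|\Delta Z\|_h\le a(h/s)^{3/4}$. Call a family of linear maps $A(t)$ a \emph{multiplier of size} $\eta$ if, for all pairs $Z'=(v',\zeta')$ and all $1\le h'\le t$,
\begin{equation*}
\|A(t)Z'\|_{h'}\lesssim\eta\|Z'\|_{h'},\qquad\|(\Delta A)Z'\|_h\lesssim\eta\,(h/s)^{3/4}\|Z'\|_h .
\end{equation*}
For any path $Z'(t)$, the identity $\Delta(AZ')=A(t)\Delta Z'+(\Delta A)Z'(s)$ then gives $\hn{AZ'}\lesssim\eta\hn{Z'}$. We call a map \emph{$l$-flat} if its derivatives of order at most $l$ vanish at the origin and those up to order $l+2$ are bounded by $C$. For $l\ge1$ and $a\le1$, its first, second and third derivatives on the ball of radius $a$ are $O(a^l)$, $O(a^{l-1})$ and $O(a^{l-2})$.

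\emph{Step 1: multipliers in case (a).} Let $E(v)$ have $l$-flat components, each depending only on the entries of $v$ at one node, its incident edges and its neighbors. Along any path with $\hn Z\le a$, the Cauchy--Schwarz inequality gives
\begin{equation*}
|\partial E(v)v'|_1\lesssim a^l|v'|,\qquad|(\Delta\partial E(v))v'|_1\lesssim a^{l-1}|\Delta v||v'| .
\end{equation*}
By~\eqref{eq:sup} and the $\ell^1$ bound on $M$, the family $M\partial E(v)$ is a multiplier of size $\sqrt R\,a^l$.

\emph{Step 2: localization in case (b).} We claim that the solution satisfies
\begin{equation}\label{eq:loc}
\max_n|\sigma_n(t)\psi_n|\lesssim a\,[\psi]_t\qquad\text{for all }\psi .
\end{equation}
Pair~\eqref{eq:form} with $(\theta',0)$. By~\eqref{eq:edges}, the term $\NL_W$ contributes at most $Ca\sum_e|\theta_e||\theta'_e|$. The same bound holds for $\Psi^q(\sigma,0)$. The terms $M\dot z$ and $\Psi(\sigma,\dot z)-\Psi(\sigma,0)$ are $O(|\dot z_n|)$ at node $n$. With~\eqref{eq:Psip} and small $a$, we obtain~\eqref{eq:almost} for
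\begin{equation*}
\chi_n=C\big(|\dot z_n|+\Lambda\sigma_n^2+|\sigma_n|^3\big).
\end{equation*}
Let $X$ be the left side of~\eqref{eq:loc}. Lemma~\ref{lem:local}, the bound $\sqrt t\,|\dot z|\le a$ and~\eqref{eq:sup} give
\begin{equation*}
X\lesssim a[\psi]_t+\Lambda\sqrt R\,a^2[\psi]_t+a^2X .
\end{equation*}
Since $\beta a\le c$, the last term can be absorbed, and~\eqref{eq:loc} follows.

\emph{Step 3: multipliers in case (b).} Let $Z=(v,\zeta)$ be any path that satisfies $\hn Z\le a$ and~\eqref{eq:loc}. By~\eqref{eq:edges}, for every test vector $z''$,
\begin{equation*}
|\langle\partial\NL_W(Z)Z',z''\rangle|\lesssim a|v'||\D z''| .
\end{equation*}
The same holds for the increment, with $|\Delta v|$ in place of $a$. So $\partial\NL_W(Z)$ is a multiplier of size $a$.

Next, let $E$ act node by node through $l$-flat maps $E_n(\sigma_n,\zeta_n)$, and put $\Lambda_E=\max_n|\partial_\sigma^2E_n^p(0,0)|$. We show that $\partial E(Z)$ is a multiplier of size
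\begin{equation}\label{eq:size}
a^l+\Lambda_E\sqrt R\,a .
\end{equation}
The entries of $\partial E(Z)$ are $O(a^l)$, and their increments are $O(a^l(h/s)^{3/4})$. This settles the $q$ and $x$ components, because $\|(0,f^q,f^x)\|_h\le|f|$. For the $p$ component put $P_n(\sigma)=E_n^p(\sigma,0)$ and write
\begin{equation*}
\partial E_n^p\,Z'=\partial_\zeta E^p_n\,\zeta_n'+B_n\sigma_n'+P_n'(\sigma_n)\sigma_n',\qquad B_n=\partial_\sigma E_n^p(\sigma_n,\zeta_n)-\partial_\sigma E_n^p(\sigma_n,0).
\end{equation*}
The first term is a multiplier of size $a^l$, because $\|f\|_h\le\sqrt h|f|$ and $\sqrt h|\zeta'|\le\|Z'\|_h$. The second is one too, because
\begin{gather*}
\sqrt t\,|B_n(t)|\lesssim a^{l-1}\sqrt t\,|\zeta(t)|\le a^l,\\
\sqrt h\,|\Delta B_n|\lesssim a^{l-1}\sqrt h\,|\Delta\zeta|+a^{l-2}\sqrt t\,|\zeta(t)||\Delta\sigma|\lesssim a^l(h/s)^{3/4}.
\end{gather*}
For the third term we use $|P_n''(\sigma)|\lesssim\Lambda_E+a^{l-2}|\sigma|$. Put $\mu_n=\Lambda_E+a^{l-2}(|\sigma_n(t)|+|\sigma_n(s)|)$. Then
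\begin{equation*}
|P_n'(\sigma_n(t))|\lesssim\mu_n|\sigma_n(t)|,\qquad|\Delta P_n'(\sigma_n)|\lesssim\mu_n|\Delta\sigma_n| .
\end{equation*}
By~\eqref{eq:sup} and~\eqref{eq:loc}, for every $h'\le t$,
\begin{equation*}
\max_n\mu_n|\psi_n|\lesssim(\Lambda_E\sqrt R+a^{l-1})[\psi]_{h'} .
\end{equation*}
Pair the third term with $\psi$, and use $\sum_n|\sigma_n\sigma_n'|\le a|v'|$ and $\sum_n|\Delta\sigma_n||\sigma_n'|\le a(h/s)^{3/4}|v'|$. This gives a multiplier of size~\eqref{eq:size}.

\emph{Step 4: conclusion.} We use the identities
\begin{equation*}
E(Z)=\int_0^1\partial E(\tau Z)Z\,d\tau,\qquad\NL(Z)-\NL(\tilde Z)=\int_0^1\partial\NL\big(\tau Z+(1-\tau)\tilde Z\big)(Z-\tilde Z)\,d\tau .
\end{equation*}
The paths inside the derivatives are convex combinations of $0$, $Z$ and $\tilde Z$. They inherit the bound $a$ and, in case (b), the inequality~\eqref{eq:loc}. Steps 1 and 3 with $l=1$ show that $\partial\NL$ is a multiplier of size $\beta a$ along them. This proves~\eqref{eq:N1} and bounds $\NL(Z)-\NL(\tilde Z)$ by the first term of~\eqref{eq:N3}. Subtracting $(4\rho_0^4\lambda\sigma^2,0,0)$ from $\Psi$ leaves a $1$-flat map with $\Lambda_E=0$, which proves~\eqref{eq:N2}.

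Finally, $\NL-\tilde\NL$ equals $M(F-\tilde F)$ in case (a) and $\Psi-\tilde\Psi$ in case (b). The differences $F-\tilde F$ and $\Psi-\tilde\Psi$ are $k$-flat, and in case (b) $\Lambda_E\lesssim\Lambda'$. Hence $\hn{(\NL-\tilde\NL)(\tilde Z)}\lesssim d(a)$, which completes~\eqref{eq:N3}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first work on $[1,T]$ and allow different initial states, with $|v(1)|,|\tilde v(1)|\le\eps\le c/\beta$.

The norm $\hn Z$ on $[1,T']$ is continuous in $T'$, and it is $O(\eps)$ at $T'=1$. Fix a large constant $C_0$. As long as $\hn Z\le2C_0\eps$, Lemmas~\ref{lem:linear} and~\ref{lem:nonlinear} give
\begin{equation*}
\hn Z\le C_0\eps+C\beta(2C_0\eps)^2\le\tfrac32C_0\eps,
\end{equation*}
provided $c$ is small. By continuation, the solution exists on $[1,T]$ and $\hn Z\lesssim\eps$ there. The same holds for $\tilde Z$.

Split $z$ into the unforced linear solution and the response to $\NL(Z)$. By~\eqref{eq:quarter} and~\eqref{eq:N1},
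\begin{equation}\label{eq:half}
|v(T)|\le\eps/4+C\beta\eps^2\le\eps/2,
\end{equation}
and likewise for $\tilde v$. Put $b=|v(1)-\tilde v(1)|$. Apply Lemma~\ref{lem:linear} to $z-\tilde z$, use~\eqref{eq:N3}, and absorb its first term. This gives
\begin{equation}\label{eq:window}
\hn{Z-\tilde Z}\lesssim b+d(\eps).
\end{equation}
Splitting $z-\tilde z$ in the same way as $z$, we obtain
\begin{equation}\label{eq:contract}
|v(T)-\tilde v(T)|\le b/4+C\beta\eps\,(b+d(\eps))+Cd(\eps)\le b/2+Cd(\eps).
\end{equation}

Now iterate over consecutive windows of length $T-1=C_1NR$, starting from a common state. By~\eqref{eq:half}, window number $m=0,1,\dots$ begins with deviations of size at most $2^{-m}\eps$. Since $d(2^{-m}\eps)\le4^{-m}d(\eps)$, the differences $b_m$ at these times satisfy $b_0=0$ and $b_{m+1}\le b_m/2+C4^{-m}d(\eps)$ by~\eqref{eq:contract}. Hence $b_m\lesssim2^{-m}d(\eps)$. Together with~\eqref{eq:window}, this proves~\eqref{eq:stab} and the bound on $v-\tilde v$ in~\eqref{eq:err}.

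In the first window, the bound on $\dot z-\dot{\tilde z}$ is contained in~\eqref{eq:window}. At a later time $t$, apply~\eqref{eq:window} to the window that ends at $t$, decreasing $c$ if necessary. This gives $\sqrt T\,|\dot z-\dot{\tilde z}|\lesssim d(\eps)\exp(-ct/NR)$. The remaining factor $\sqrt{(1+t)/T}$ is absorbed by halving the rate $c$.
\end{proof}

\section{Loaded rings and proof of Theorem~\ref{thm:sharp}}\label{app:ring}

By Appendix~\ref{app:margin}, the rings in Theorem~\ref{thm:sharp} are droop grids with $\gamma$ independent of $N$. They have $R=N/4$. The Hessian formula given there yields
\begin{align*}
(\Xi\theta)_n^p&=\frac\alpha8\Big(\phi_n-\tfrac12(\phi_{n+1}+\phi_{n-1})-\tfrac{\sqrt3}2(\sigma_{n+1}-\sigma_{n-1})\Big),\\
(\Xi\theta)_n^q&=\frac\alpha8\Big(\tfrac{\sqrt3}2(\phi_{n+1}-\phi_{n-1})+11\sigma_n-\tfrac12(\sigma_{n+1}+\sigma_{n-1})\Big).
\end{align*}
Put $\nu=2\pi/N$ and $\mu=11-\cos\nu$. In both parts we start from the state $z^\circ$ given by
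\begin{equation*}
\phi_n^\circ=A\cos\nu n,\qquad\sigma_n^\circ=B\sin\nu n,\qquad x^\circ=0,\qquad B=\sqrt3\,A\sin\nu/\mu,
\end{equation*}
with $A>0$ chosen so that $|\D z^\circ|=\eps$. Then $A\asymp\eps\sqrt N$ and $B\asymp\eps/\sqrt N$. The choice of $B$ makes $(\Xi\theta^\circ)^q$ vanish, and the first formula gives $|Kz^\circ|\lesssim\eps/N$.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(a)]
Here constants may depend on the two node models. Since $\beta\lesssim\sqrt N$ and $\eps\le c/\sqrt N$, the estimates of Appendix~\ref{app:nonlinear} apply with $a\lesssim\eps$. Let $T'=c_1N^2$ with a small constant $c_1$, so that $2\le T'\le T$ for large $N$.

The function $z-z^\circ$ starts at zero and has forcing $\NL(Z)-Kz^\circ$. On $[1,T']$ we have $\hn{Kz^\circ}\le\sqrt{T'}\,|Kz^\circ|\lesssim\sqrt{c_1}\,\eps$. The same applies to $\tilde z$. Lemma~\ref{lem:linear} and~\eqref{eq:N1} give
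\begin{equation}\label{eq:frozen}
|\sigma(t)-\sigma^\circ|+|\tilde\sigma(t)-\sigma^\circ|\lesssim\big(\sqrt{c_1}+\sqrt N\eps\big)\eps\qquad(1\le t\le T').
\end{equation}

Take $\psi_n=\cos2\nu n$. Then $|\psi|\asymp\sqrt N$, $|\nabla\psi|\asymp1/\sqrt N$, and
\begin{equation*}
-\sum_n\psi_n(\sigma_n^\circ)^2=B^2N/4\asymp\eps^2 .
\end{equation*}
Subtract the two equations~\eqref{eq:form}, pair with $\psi$ and integrate:
\begin{equation}\label{eq:test}
\langle M(z-\tilde z)(T'),\psi\rangle+\int_1^{T'}\langle K(z-\tilde z),\psi\rangle\,dt=\int_1^{T'}\langle\NL(Z)-\tilde\NL(\tilde Z),\psi\rangle\,dt .
\end{equation}
All blocks of $M$ are equal and $\psi$ has mean zero, so $M^T\psi$ is orthogonal to $\one$. By~\eqref{eq:poincare} and~\eqref{eq:margin}, the left side of~\eqref{eq:test} has modulus at most $CN^{3/2}\sup_t|v-\tilde v|$.

By~\eqref{eq:N2} and~\eqref{eq:frozen}, the integrand on the right equals
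\begin{equation*}
-\rho_0^4(\lambda-\tilde\lambda)B^2N+O\Big(\big(\sqrt{c_1}+\sqrt N\eps+[\psi]_t\big)\eps^2\Big).
\end{equation*}
Moreover, $\int_1^{T'}[\psi]_t\,dt\lesssim N^{3/2}$. Choose $c_1$ and $c$ small, and then $N_0$ large. The right side of~\eqref{eq:test} then has modulus at least a positive constant times $N^2\eps^2$. Dividing by $N^{3/2}$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b)]
Here all constants are absolute. Put $a=\min\{1,(c_2\eps^4\sqrt N)^{1/3}\}$ with a small constant $c_2$. If $a\le\eps$, the initial state already proves the claim. Otherwise suppose, for a contradiction, that $|v|\le a$ as long as the solution exists. It then exists for all times, and
\begin{equation}\label{eq:a}
a/\sqrt N\le c_2\eps^4/a^2\le c_2\eps .
\end{equation}
Define
\begin{equation*}
X_1=\frac{\sqrt3\sin\nu}{\sqrt N}\sum_n\phi_n\cos\nu n,\qquad X_2=\frac1{\sqrt N}\sum_n\sigma_n\sin\nu n,\qquad V=\sum_n|\cos\nu n|\,\sigma_n^2 .
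\end{equation*}
Initially $X_1=\mu X_2$ and $X_2=X_2^\circ:=B\sqrt N/2\asymp\eps$. By~\eqref{eq:poincare}, $|X_1|\lesssim a$ at all times.

The decomposition~\eqref{eq:edges} gives $|\sum_n\delta p_n\cos\nu n|\lesssim a/\sqrt N$. It also shows that the nonlinear part of $\delta q$ has $\ell^1$ norm $O(a^2)$. Summation by parts in~\eqref{eq:bad} therefore yields
\begin{equation}\label{eq:modes}
\dot X_1=\frac{\sqrt3\sin\nu}{\sqrt N}\big(V+O(a/\sqrt N)\big),\qquad\dot X_2=X_1-\mu X_2+O(a^2/\sqrt N).
\end{equation}

Suppose that $X_2\ge X_2^\circ/2$ at some time. Put $\eta=c_3\eps^2/a^2$. At most $C(\eta N+1)$ nodes have $|\cos\nu n|<\eta$. Applying the Cauchy--Schwarz inequality to these nodes and to the others separately gives
\begin{equation*}
\eps\lesssim X_2\lesssim\big(\sqrt\eta+N^{-1/2}\big)a+\sqrt{V/\eta}\le(\sqrt{c_3}+c_2)\,\eps+\sqrt{V/\eta}.
\end{equation*}
Choose $c_3$ small and $c_2$ much smaller than $c_3$. Then $V\gtrsim c_3\eps^4/a^2$, and by~\eqref{eq:a} this dominates the error in the first equation of~\eqref{eq:modes}. So $\dot X_1$ has a positive lower bound, independent of time, whenever $X_2\ge X_2^\circ/2$.

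If $X_2$ ever reached $X_2^\circ/2$, then at the first such time we would have $X_1\ge\mu X_2^\circ$. By~\eqref{eq:modes} and~\eqref{eq:a}, this gives $\dot X_2\ge\mu X_2^\circ/2-Cc_2\eps>0$, which is impossible at a first crossing from above. Hence $X_2>X_2^\circ/2$ for all times, and $X_1$ grows without bound. This contradicts $|X_1|\lesssim a$. Therefore $\sup_t|v|\ge a$, which is the claim.
\end{proof}

\end{document}
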